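# Atoms and loops of average distance minimizers with concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Brien proved that length-constrained minimizers of the average distance functional have an atom, and hence are finite trees with triple junctions, if the cost is $C^{1,1}$ up to the origin and $\mu(B_r(x))=o(r)$. We extend this to costs with a singularity of type $t^p$, $0<p\le 1$, under a growth condition $\mu(B_r(x))=o(r^{1+\kappa-p})$. Here $\kappa=1/2$ in the plane and $\kappa=(\sqrt{17}-1)/4$ in higher dimensions. The first constant is optimal, and the second is the best constant valid in all dimensions. Optimality is shown by measures whose unique minimizer is a simple closed curve without atoms.

## 1. Introduction

Let $\mu$ be a compactly supported Borel probability measure on $\mathbb R^d$, $d\ge2$, and let $\phi$ be an increasing cost with $\phi(0)=0$. For $\ell>0$, let $\mathcal S_\ell$ be the family of continua (nonempty compact connected sets) $\Sigma\subseteq\mathbb R^d$ with $\mathcal H^1(\Sigma)\le\ell$. The *hard-constraint average distance problem* is
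$$
j(\ell):=\min_{\Sigma\in\mathcal S_\ell}\mathscr J(\Sigma),\qquad \mathscr J(\Sigma):=\int\phi(\operatorname{dist}(x,\Sigma))\,d\mu(x).
$$
A point $\sigma\in\Sigma$ is an *atom* of $\Sigma$ if $\mu\{x:|x-\sigma|=\operatorname{dist}(x,\Sigma)\}>0$.

### 1.1. Motivation and history

Buttazzo, Oudet and Stepanov [3] posed the problem as a model for transport networks, and asked whether minimizers are trees with triple junctions; see the survey [10]. Buttazzo and Stepanov [4] answered this in the plane by finding an atom. Near an atom, extra length $\varepsilon$ lowers $\mathscr J$ by a multiple of $\varepsilon$.

In higher dimensions, Paolini and Stepanov [16] obtained a gain of order $\varepsilon^2$ and excluded loops. Stepanov [17] reduced the rest of the description to the existence of an atom. Lu and Slepčev [11] treated the penalized problem.

For the constrained problem in all dimensions, O'Brien, Kobayashi and Kim [15] found atoms when $\phi(t)=t^p$ with $p=2$ or $p>(3+\sqrt5)/2$. They used the barycentre field of [9] and an idea of Delattre and Fischer [5]. The closest work to ours is that of O'Brien [14, Theorems 1.6 and 1.7]. It gives an atom and the topological description when $\mu(B_r(x))=o(r)$ for every $x$, and $\phi\in C^{1,1}_{\rm loc}([0,\infty))$ is strictly increasing and satisfies
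$$
\inf\{\phi'(t):c\le t\le\operatorname{diam}\operatorname{supp}\mu\}>0\quad\text{for all }c>0.\tag{$\alpha_2$}
$$

The concave costs $t^p$, $0<p<1$, which model economies of distance, are explicitly excluded in [14]. For them, moving $\Sigma$ by $a$ can cost $a^p\gg a$, so $\mathscr J$ need not have a first variation. We show that the conclusions can then fail, and we find thresholds above which they hold.

### 1.2. Main results and outline

**Definition 1.1 (Admissible costs).** Let $0<p\le1$. A continuous, strictly increasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ is *$p$-admissible* if it belongs to $C^{1,1}_{\rm loc}((0,\infty))$, satisfies $(\alpha_2)$, and
$$
\phi'(t)+t|\phi''(t)|\le Ct^{p-1}\quad\text{for a.e. }t\in(0,1).
$$

Thus $t^p$ is $p$-admissible. The powers greater than one, and all costs in [14, Theorem 1.6], are $1$-admissible.

Let $\kappa_*=(\sqrt{17}-1)/4\approx0.781$ be the positive root of $2(1-\kappa^2)=\kappa$, and set
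$$
\kappa:=\begin{cases}1/2,&d=2,\\ \kappa_*,&d\ge3,\end{cases}\qquad s:=1+\kappa-p.
$$
We use a pointwise and a uniform growth condition:
$$
\mu(B_r(x))=o(r^s)\ \text{ as }r\to0,\ \text{ for each }x,\tag{F}
$$
$$
\mu(B_r(x))\le Cr^s\ \text{ for all }x\text{ and }r.\tag{U}
$$

**Theorem 1.2 (Existence of atoms).** Let $\phi$ be $p$-admissible and $j(\ell)>0$. Assume (F), and if $p<\kappa$ assume also (U). Then every minimizer has an atom. Moreover, it contains no simple closed curve, and each of its noncut points is an atom.

**Theorem 1.3 (Topological description).** Let $\phi$ be $p$-admissible and $j(\ell)>0$. Assume (F), and if $p<1$ assume also (U). Then every minimizer is a finite tree, and exactly three edges meet at each branching point.

The hypothesis $\mu(B_r(x))=o(r)$ forces $j(\ell)>0$. So the case $p=1$ already contains the theorems of [14], with $o(r)$ weakened to $o(r^\kappa)$. The main new range is $p<1$, where we also have counterexamples.

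**Theorem 1.4 (Minimizers without atoms).** Let $\phi(t)=t^p$. In each case below there are $\mu$ and $\ell$ with $j(\ell)>0$ such that the unique minimizer is a $C^1$ simple closed curve with no atom.

1. $d\ge2$, $0<p<1/2$, and $\mu(B_r(x))\le Cr^{1+b}$ for some $b>0$. For $d=2$, $\mu$ is absolutely continuous.
2. $d\ge2$, $0<p\le1/2$, and $\mu(B_r(x))\le Cr$.
3. $1/2<p<\kappa_*$, $d\ge d_0(p)$, and $\mu(B_r(x))\le Cr$.

It follows that $\kappa=1/2$ cannot be lowered in the plane, and that $\kappa_*$ cannot be lowered in a statement covering all dimensions. Indeed, if $\kappa'<p<\kappa$, then a measure of linear growth satisfies (F) and (U) with exponent $1+\kappa'-p$. Case (2) with $p=1/2$ shows that $o$ cannot be replaced by $O$ in (F).

**Corollary 1.5 (Critical exponents).** Let $\phi(t)=t^p$ with $p>0$.

1. In the plane, the hypothesis $\mu(B_r(x))=o(r)$ of [14] guarantees an atom if and only if $p\ge1/2$.
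2. Consider measures with $\mu(B_r(x))\le Cr$ and $j(\ell)>0$. In the plane, the topological description holds for all of them if and only if $p>1/2$. It holds in every dimension if $p>\kappa_*$, and fails in high dimensions if $p<\kappa_*$.
3. If $\mu$ has a density in $L^4$, then the conclusions of Theorems 1.2 and 1.3 hold for all $p>0$ and $d\ge2$.

Parts (1) and (2) combine the three theorems. For (3), Hölder's inequality gives (F) and (U), since $3d/4\ge1+\kappa$. We do not determine the critical exponent in a fixed dimension $d\ge3$, nor the best $s$ for each individual $p$.

Section 2 sets up the comparison argument. Section 3 shows that a local modification saving length $\varepsilon$ costs at least $c\varepsilon^{1+\kappa}$. Section 4 deduces that small branches carry a force, and that this force persists down to a single point, which is an atom. Section 5 contains the counterexamples.

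### 1.3. Notation

In Sections 2–4 we assume the hypotheses of Theorem 1.2 and fix a minimizer $\Sigma$. We write $\delta(x)=\operatorname{dist}(x,\Sigma)$, and $\pi_\Sigma$ is a Borel closest-point projection onto $\Sigma$. Positive constants $c,C$ may depend on $d,\mu,\phi,\ell,\Sigma$. A *finite tree* is a connected finite union of arcs with no simple closed curve.

Since $j(\ell)>0$, we can fix $\eta\in(0,1]$ such that
$$
K:=\{x\in\operatorname{supp}\mu:\delta(x)\ge\eta\}
$$
has positive measure. If $\Sigma$ has an atom, we fix one, called $\sigma$. As $\mu\{\sigma\}=0$ by (F), we may then choose $\pi_\Sigma$ and $\eta$ so that $\mu(K\cap\pi_\Sigma^{-1}\{\sigma\})>0$.

## 2. Exchanging length for cost

### 2.1. Preliminary results

We use the following standard facts; see [7, Chapter 3] and [12, Chapter 6].

- A continuum of finite length is arcwise connected and locally connected.
- Length is lower semicontinuous under Hausdorff convergence of continua (Gołąb's theorem).
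- A connected Borel set $S$ of finite length satisfies $\operatorname{diam}S\le\mathcal H^1(S)=\mathcal H^1(\overline S)$. The equality holds because a nondegenerate $S$ has positive lower density at every point of $\overline S$, and density zero at $\mathcal H^1$-a.e. point outside $S$.
- If $\mu(B_r(x))=o(r)$ for every $x$, then $\mu$ vanishes on sets of finite length.

The set $\Sigma$ meets the convex hull of $\operatorname{supp}\mu$, since otherwise projecting it onto the hull would lower $\mathscr J$. Hence $\delta\le\operatorname{diam}\operatorname{supp}\mu$ on $\operatorname{supp}\mu$.

Our error terms are
$$
W(a):=\int a(\delta(x)+a)^{p-1}d\mu(x),\qquad E(z,r):=\int r(|x-z|+r)^{p-2}d\mu(x).
$$

**Lemma 2.1 (Error bounds).** For each $z$ we have $\int|x-z|^{p-1}d\mu(x)<\infty$ and $E(z,r)=o(r^\kappa)$ as $r\to0$. Moreover, $W(a)=o(a^\kappa)$ as $a\to0$.

*Proof.* The function $m(r)=\mu(B_r(z))/r^s$ is bounded and tends to $0$ at $0$. A dyadic decomposition gives
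$$
\int_{B_r(z)}|x-z|^{p-1}d\mu\le Cr^\kappa\sup m,\qquad E(z,r)\le Cr^\kappa\sum_{k\ge0}2^{k(\kappa-1)}m(2^kr).\tag{2.1}
$$
The first two claims follow because $\kappa<1$.

If $p>\kappa$, use $W(a)\le a^p$. If $p=\kappa$, then $s=1$, and $W(a)/a^p\to\mu(\Sigma)=0$ by dominated convergence.

Let $p<\kappa$. The set $\Sigma$ is not a point (see the remark after Lemma 2.3). So for small $r$ we have $\mathcal H^1(\Sigma\cap B_{2r}(x))\ge r$ whenever $\delta(x)<r$. By Fubini's theorem, (F) and (U),
$$
r\,\mu\{\delta<r\}\le\int_\Sigma\mu(B_{2r}(y))\,d\mathcal H^1(y)=o(r^s).
$$
Thus $\tilde m(r)=\mu\{\delta<r\}/r^{s-1}$ is bounded and tends to $0$ at $0$. Finally, $W(a)\le Ca^\kappa\sum_{k\ge0}2^{k(\kappa-1)}\tilde m(2^ka)$. ∎

### 2.2. An exchange inequality

The strategy of saving length in one place and spending it in another comes from [4]. We spend it on the cross of [16]. As in [14], we estimate competitors through maps that need not be closest-point projections.

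**Definition 2.2 (Relocations).** A *relocation* is a bounded Borel map $\Psi:\Sigma\to\mathbb R^d$. It *frees length* $\varepsilon\ge0$ if $\Psi(\Sigma)$ lies in a continuum of length at most $\ell-\varepsilon$. We set
$$
g_\Psi(x):=\phi(|x-\Psi(\pi_\Sigma x)|)-\phi(\delta(x)).
$$

By minimality, $\int g_\Psi\,d\mu\ge0$ if $\Psi$ frees length $0$. If $x\in\operatorname{supp}\mu$ and $\Psi$ moves $\pi_\Sigma x$ by at most $a\le3\ell$, then
$$
g_\Psi(x)\le C\big((\delta(x)+a)^p-\delta(x)^p\big)\le Ca(\delta(x)+a)^{p-1}.\tag{2.2}
$$

**Lemma 2.3 (Exchange inequality).** Put $c_d=1/(8d^{3/2})$. Let $y\in\Sigma$ and $0<\varepsilon\le\eta$. Let $A\subseteq K$ be a Borel set on which $|x-y|\le\delta(x)+c_d\varepsilon$. If $\Psi$ frees length $\varepsilon+|\Psi(y)-y|$, then
$$
\int_{\mathbb R^d\setminus A}g_\Psi\,d\mu\ge c\varepsilon\mu(A).
$$

*Proof.* Let $t=\varepsilon/(2d)$. To the continuum containing $\Psi(\Sigma)$, add the segment $[\Psi(y),y]$ and the cross $\bigcup_i[y-te_i,y+te_i]$. The result $\Sigma'$ belongs to $\mathcal S_\ell$.

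Let $x\in A$ and $r=|x-y|\ge\varepsilon$. Some $e=\pm e_i$ satisfies $e\cdot(x-y)\ge r/\sqrt d$, and then $|x-y-te|^2\le r^2-tr/\sqrt d$. Hence
$$
\operatorname{dist}(x,\Sigma')\le r-2c_d\varepsilon\le\delta(x)-c_d\varepsilon.
$$
By $(\alpha_2)$, we get $0\le\mathscr J(\Sigma')-\mathscr J(\Sigma)\le\int_{\mathbb R^d\setminus A}g_\Psi\,d\mu-c\varepsilon\mu(A)$. ∎

Taking $\Psi=\mathrm{id}$ and $A=K$ shows that $\Sigma$ is not a point.

## 3. Bounding the price of length

To use Lemma 2.3 we need one point $y$ that is almost closest for many $x$. Let $n(a)$ be the least cardinality of a set $Y\subseteq\Sigma$ such that
$$
\operatorname{dist}(x,Y)\le\delta(x)+a\quad\text{for all }x\in K.
$$
An $a$-net of $\Sigma$ gives $n(a)\le C/a$ for $a\le1$. We shall improve this to $Ca^{-\kappa}$.

### 3.1. Straightening a continuum

The next lemma rests on the Pythagorean estimate familiar from Jones's travelling salesman theorem [8].

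**Lemma 3.1 (Straightening).** For $0<a\le\ell$ there are an integer $N\ge1$, a continuum $\Gamma$ and a finite set $Y\subseteq\Sigma$ such that:

1. $\mathcal H^1(\Gamma)\le\ell-N^2a^2/(6\ell)$, and each point of $\Sigma$ is within $3a$ of $\Gamma$;
2. $\#Y\le2N+\ell/\sqrt a$, and each point of $\Sigma$ is within $3a$ of a segment of length at most $\sqrt a$ with endpoints in $Y$.

*Proof.* Join the points of a finite $a$-net successively by arcs, obtaining a finite tree $T\subseteq\Sigma$. Choose a root $o\in T$. For $y\in T$, let $h_T(y)$ be the greatest length of an arc in $T$ leading from $y$ away from the root. If $h_T(o)\le a$, take $N=1$ and $\Gamma=Y=\{o\}$.

Otherwise $T'=\{h_T\ge a\}$ is a finite subtree, and each point of $\Sigma$ is within $2a$ of it. Let $k$ be the number of its endpoints other than $o$. Beyond each of them an arc of length $a$ has been removed, so $\mathcal H^1(T')\le\ell-ka$. The tree $T'$ has at most $2k$ edges.

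Along each edge, cut off successive subarcs whose length $l$ and chord length $\lambda$ satisfy $l^2-\lambda^2=a^2$, until the remainder has $l^2-\lambda^2\le a^2$. Suppose $m$ subarcs are cut off in total, and put $N=m+2k$. Form $\Gamma$ by replacing all subarcs and remainders by their chords.

An arc lies in the ellipsoid with foci at its endpoints and major axis $l$. It is therefore within $\frac12\sqrt{l^2-\lambda^2}$ of its chord, which gives the distance bound in (1). Each of the $m$ subarcs saves $l-\lambda\ge a^2/(2l)$. By the Cauchy–Schwarz inequality and $ka\le\ell$,
$$
\ell-\mathcal H^1(\Gamma)\ge ka+\frac{m^2a^2}{2\ell}\ge\Big(k^2+\frac{m^2}2\Big)\frac{a^2}\ell\ge\frac{N^2a^2}{6\ell}.
$$

For (2), divide the at most $N$ arcs into as few pieces of length at most $\sqrt a$ as possible, and let $Y$ consist of all endpoints. Neither $l-\lambda$ nor $l+\lambda$ increases on passing to a subarc, so the distance bound persists. ∎

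### 3.2. Counting almost closest points

**Proposition 3.2 (Covering bound).** We have $n(a)\le Ca^{-\kappa}$ for $0<a\le1$.

The planar case is a variant of the approximation of convex curves by polygons [6]. For $d\ge3$ we use minimality: if $n(a)$ is large, then straightening saves too much length.

*Proof for $d=2$.* Split $K$ into finitely many classes with two properties. In each class, the points $\pi_\Sigma x$ form a set of diameter at most $\eta/4$. Also, after a rotation depending on the class, $x-\pi_\Sigma x$ is a positive multiple of $(m(x),1)$ with $|m(x)|\le1/4$.

Let $x,x'$ be in one class, with projections $y,y'$ and slopes $m,m'$. Expanding $|x-y'|^2\ge|x-y|^2$ and its counterpart for $x'$ gives
$$
(m,1)\cdot(y'-y)\le|y-y'|^2/\eta,\qquad(m',1)\cdot(y-y')\le|y-y'|^2/\eta.
$$
These imply $|y-y'|\le2|y_1-y_1'|$. Their sum then gives $(m-m')(y_1-y_1')\ge-8|y_1-y_1'|^2/\eta$.

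So the bounded function $\xi=m+(1+8/\eta)y_1$ satisfies $(\xi-\xi')(y_1-y_1')\ge|y_1-y_1'|^2$. Hence $|y-y'|+|m-m'|\le C|\xi-\xi'|$, and
$$
(m,1)\cdot(y-y')\le(m-m')(y_1-y_1')+|y-y'|^2/\eta\le C|\xi-\xi'|^2.
$$
Expanding $|x-y'|^2$ now gives $|x-y'|\le\delta(x)+C|\xi-\xi'|^2$. Divide the range of $\xi$ into intervals of length $c\sqrt a$, and choose one $y'$ for each interval that is attained. This gives $n(a)\le Ca^{-1/2}$.

*Proof for $d\ge3$.* Suppose that
$$
n(a)\le Ma^{-\beta}\quad\text{for all }a\in(0,1],\tag{3.1}
$$
where $M\ge1$ and $\beta\in[\kappa,1]$. The constants below do not depend on $M$ or $\beta$.

Apply Lemma 3.1 with $a\le\min(1,\ell)$. If $w\in[y,y']$, then $\min(|x-y|^2,|x-y'|^2)\le|x-w|^2+|y-y'|^2/4$. For $x\in K$, therefore,
$$
\operatorname{dist}(x,Y)\le\sqrt{(\delta(x)+3a)^2+a/4}\le\delta(x)+C_1a,
$$
where we fix $C_1\ge\max(1,1/\ell)$. Thus
$$
n(C_1a)\le2N+\ell a^{-1/2}.\tag{3.2}
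$$

Put $D=N^2a^2/(6\ell)\le\ell$. If $D\le6a$, then $N\le Ca^{-1/2}$.

Otherwise let $\varepsilon=D\min(1/2,\eta/\ell)$, and let $\Psi$ be a closest-point projection onto $\Gamma$. It moves points of $\Sigma$ by at most $3a$ and frees length $D\ge\varepsilon+3a$. By the pigeonhole principle there are $y$ and $A$ as in Lemma 2.3 with $\mu(A)\ge\mu(K)/n(c_d\varepsilon)$. That lemma, (2.2) and Lemma 2.1 give
$$
cD^{1+\beta}/M\le CW(3a)\le Ca^\kappa.
$$
Consequently
$$
N\le CM^{1/2}a^{-f(\beta)},\qquad f(\beta):=1-\frac{\kappa}{2+2\beta}.
$$

The equation $2(1-\kappa^2)=\kappa$ says that $f(\kappa)=\kappa$. The map $f$ is an increasing contraction of $[\kappa,1]$, and in particular $f(\beta)>1/2$. So in both cases (3.2) shows that (3.1) holds with $(M,\beta)$ replaced by $(C_2M^{1/2},f(\beta))$, for a fixed $C_2\ge1$.

Start from $\beta=1$ and iterate. The exponents converge to $\kappa$, and the constants never exceed $\max(M,C_2^2)$. ∎

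**Corollary 3.3 (Price of length).** There are $r_0,c>0$ such that the following hold whenever $\Psi$ frees length $\varepsilon\in(0,r_0]$.

1. If $\Sigma$ has no atom and $\Psi$ is the identity outside $B_{r_0}(z)$ for some $z\in\Sigma$, then $\int g_\Psi\,d\mu\ge c\varepsilon^{1+\kappa}$.
2. If $\Sigma$ has the atom $\sigma$ and $\Psi(\sigma)=\sigma$, then $\int g_\Psi\,d\mu\ge c\varepsilon$.

*Proof.* For (2), apply Lemma 2.3 with $y=\sigma$ and $A=K\cap\pi_\Sigma^{-1}\{\sigma\}$. Note that $g_\Psi=0$ on $A$.

For (1), there is $r_0\le\eta$ such that
$$
\mu\{x:|x-z|\le\delta(x)+2r_0\}\le\mu(K)/2\quad\text{for all }z\in\Sigma.
$$
Otherwise a limit point of offending $z$, as $r_0\to0$, would be an atom. By Proposition 3.2 there are $y$ and $A$ as in Lemma 2.3 such that $\mu(A)\ge c\varepsilon^\kappa$ and $|x-z|>\delta(x)+2r_0$ on $A$. Then $y$ and $\pi_\Sigma(A)$ lie outside $B_{r_0}(z)$. So $\Psi(y)=y$ and $g_\Psi=0$ on $A$, and the lemma applies. ∎

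The planar exponent $3/2$ goes back to [3, 4]. For $d\ge3$, the exponent $1+\kappa_*$ takes the place of the exponent $2$ in [16].

## 4. Atoms and the topology of minimizers

### 4.1. Absence of loops

**Proposition 4.1 (No loops).** The set $\Sigma$ contains no simple closed curve.

*Proof.* Let $\Lambda\subseteq\Sigma$ be one. The components of $\Sigma\setminus\Lambda$ are relatively open, and each has a limit point in $\Lambda$. Choose one such point for each component.

Remove $m\ge4$ points from $\Lambda$ to obtain $m$ open arcs of equal length. For each arc $I$, let $D_I$ be the union of $I$ and the components whose chosen point lies in $I$. The sets $D_I$ are disjoint, Borel and connected, and each $\Sigma\setminus D_I$ is connected.

Let $\Psi_I$ send $D_I$ to an endpoint of $I$ and fix all other points. Its image lies in the continuum $\overline{\Sigma\setminus D_I}$, so it frees length $\mathcal H^1(\Lambda)/m$.

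At least $m/4$ of the sets $D_I$ have length at most $2\ell/m$ and avoid $\sigma$, if $\sigma$ exists. By (2.2) and disjointness, their costs sum to at most $CW(2\ell/m)$. One of them therefore satisfies
$$
\int g_{\Psi_I}\,d\mu\le\frac Cm W(2\ell/m)=o(m^{-1-\kappa}).
$$
This contradicts Corollary 3.3 for large $m$. ∎

Thus $\Sigma$ is a dendrite, and we use the following properties of dendrites [13, Chapter X]. Any two points $y,z$ are joined by a unique arc $\Sigma[y,z]$. For an arc $I\subseteq\Sigma$, the *first-point map* sends $z$ to the first point of $I$ on any arc from $z$ to $I$. It is a continuous retraction onto $I$, constant on each of the countably many components of $\Sigma\setminus I$.

Fix a root $o\in\Sigma$, taking $o=\sigma$ if there is an atom. The *branch* at $y$ and its *height* are
$$
T_y:=\{z:y\in\Sigma[o,z]\},\qquad h(y):=\sup_{z\in T_y}\mathcal H^1(\Sigma[y,z]).
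$$
Both $T_y$ and $(\Sigma\setminus T_y)\cup\{y\}$ are continua.

### 4.2. The force on a branch

The kernel of the barycentre field of [9, 14] need not be integrable here, so we truncate it at the scale of the branch. For $R>0$ and $h(y)>0$, put
$$
\Delta_R(x):=\mathbf 1_{\{\delta(x)>R\}}\,\phi'(\delta(x))\frac{x-\pi_\Sigma x}{\delta(x)},\qquad\mathcal B(y):=\int_{\pi_\Sigma^{-1}(T_y)}\Delta_{h(y)}\,d\mu.
$$
The next lemma serves in place of an Euler–Lagrange equation such as those in [2, 5].

**Lemma 4.2 (Propagation of the force).** Let $R=h(y)>0$. There is $y'\in T_y$ with $R/12\le h(y')\le R/2$ and
$$
|\mathcal B(y')|\ge|\mathcal B(y)|-CE(y,R).\tag{4.1}
$$
If $\Sigma$ has no atom and $R<r_0$, the same point satisfies
$$
|\mathcal B(y')|\ge cR^\kappa-CE(y,R).\tag{4.2}
$$

*Proof.* Choose an arc in $T_y$ that starts at $y$ and has length at least $3R/4$. Let $I$ be its part between arclengths $R/2$ and $2R/3$. Parametrize $I$ by arclength, away from $y$, as $\omega:[0,l]\to I$ with $l=R/6$. All points of $I$ have height in $[R/12,R/2]$. The first-point map $P$ onto $I$ satisfies
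$$
P(z)-\omega(0)=\int_0^l\mathbf 1_{T_{\omega(t)}}(z)\,\omega'(t)\,dt.\tag{4.3}
$$

For $|v|\le l$, let $\Psi_v$ be the identity off $T_y$, and set
$$
\Psi_v(z)=z+v-(P(z)-\omega(0))\quad\text{for }z\in T_y.
$$
On $T_y$ this map is continuous. It collapses $I$ to a point and translates each component of $T_y\setminus I$. So $\Psi_v(T_y)$ is a continuum of length at most $\mathcal H^1(T_y)-l$, and it contains $y+v$. Adding the segment $[y,y+v]$ shows that $\Psi_v$ frees length $l-|v|$.

Let $x\in\operatorname{supp}\mu$ project into $T_y$. The displacement $w=\Psi_v(\pi_\Sigma x)-\pi_\Sigma x$ has norm at most $R/3$, and
$$
g_{\Psi_v}(x)\le-w\cdot\Delta_R(x)+CR^2(\delta(x)+R)^{p-2}.
$$
For $\delta(x)>R$ this is Taylor's formula, since the Hessian of $\phi(|\cdot|)$ is bounded by $C|\cdot|^{p-2}$. For $\delta(x)\le R$ it follows from $\phi(2R)\le CR^p$.

Set $G(t)=\int_{\pi_\Sigma^{-1}(T_{\omega(t)})}\Delta_R\,d\mu$, and choose $t_1$ such that $|G(t_1)|$ is at least the average of $|G|$ over $[0,l]$. Integrate the last inequality, using (4.3) and $|x-y|\le\delta(x)+R$. This gives
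$$
\int g_{\Psi_v}\,d\mu\le-v\cdot\mathcal B(y)+l|G(t_1)|+CRE(y,R).
$$

Let $y'=\omega(t_1)$. The integrals $G(t_1)$ and $\mathcal B(y')$ differ only through points with $R/12<\delta\le R$. Hence
$$
|G(t_1)-\mathcal B(y')|\le CR^{p-1}\mu(\overline B_{2R}(y))\le CE(y,R).
$$
Taking $v$ of length $l$ with $v\cdot\mathcal B(y)=l|\mathcal B(y)|$, minimality gives (4.1). Taking $v=0$, Corollary 3.3(1) gives (4.2). ∎

### 4.3. Existence of atoms

**Theorem 4.3.** The minimizer $\Sigma$ has an atom.

*Proof.* Suppose it has none. We first use Baire's theorem to make the errors in Lemma 4.2 uniformly small on one branch.

Let $Z$ be the set of points of $\Sigma$ each of whose neighbourhoods contains a branch of positive height. This set is closed. Every branch of positive height meets $Z$, because iterating Lemma 4.2 produces nested branches shrinking to a point.

Fix $\zeta>0$. By Lemma 2.1, $Z$ is the union of the closed sets
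$$
Z_m=\{z\in Z:E(z,r)\le\zeta r^\kappa\text{ for all }0<r\le1/m\}.
$$
So there are $m$ and an open set $U$ with $\emptyset\ne U\cap Z\subseteq Z_m$. Choose a branch $T_{y_0}\subseteq U$ with $0<h(y_0)<\min(r_0,1/m)$. If $y\in T_{y_0}$ and $h(y)>0$, then $T_y$ contains some $z\in Z_m$. Since $|y-z|\le h(y)$,
$$
E(y,h(y))\le4E(z,h(y))\le4\zeta h(y)^\kappa.
$$

Define $y_{k+1}=y_k'$ by Lemma 4.2, so that $h(y_k)\le2^{-k}h(y_0)$. Apply (4.2) at the first step and (4.1) afterwards. For all $k\ge1$,
$$
|\mathcal B(y_k)|\ge\Big(c-C\zeta\sum_{i\ge0}2^{-i\kappa}\Big)h(y_0)^\kappa.
$$
The constants do not depend on $\zeta$, so the right side is positive when $\zeta$ is small.

The branches $T_{y_k}$ decrease to a point $z$. If $\pi_\Sigma x\in T_{y_k}$ and $\delta(x)>h(y_k)$, then $|x-z|\le3\delta(x)$. By Lemma 2.1 and dominated convergence,
$$
|\mathcal B(y_k)|\le C\int_{\pi_\Sigma^{-1}(T_{y_k})}|x-z|^{p-1}d\mu\longrightarrow C\int_{\pi_\Sigma^{-1}\{z\}}|x-z|^{p-1}d\mu.
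$$
The limit is positive, so $z$ is an atom. This is a contradiction. ∎

### 4.4. Topological description of minimizers

We now adapt the arguments of [4, 17] to singular costs.

*Proof of Theorem 1.2.* It remains to show that each noncut point $z\ne\sigma$ is an atom. Such a point has $T_z=\{z\}$. As $y\to z$ along $\Sigma[\sigma,z]$, the branches $T_y$ decrease to $\{z\}$, and $\varepsilon=\mathcal H^1(T_y)\to0$.

Collapsing $T_y$ to $y$ frees length $\varepsilon$ and moves points by at most $\varepsilon$. Also $|x-z|\le\delta(x)+\varepsilon$ on $\pi_\Sigma^{-1}(T_y)$. So Corollary 3.3(2) and (2.2) give $\int_{\pi_\Sigma^{-1}(T_y)}|x-z|^{p-1}d\mu\ge c$. In the limit,
$$
\int_{\pi_\Sigma^{-1}\{z\}}|x-z|^{p-1}d\mu\ge c,\tag{4.4}
$$
with $c$ independent of $z$. ∎

*Proof of Theorem 1.3.* If $p=1$, then (4.4) is a uniform lower bound for $\mu(\pi_\Sigma^{-1}\{z\})$. If $p<1$, then (U) and (2.1) bound its left side by $Cr^\kappa+r^{p-1}\mu(\pi_\Sigma^{-1}\{z\})$. A fixed small $r$ again gives a uniform lower bound. So $\Sigma$ has finitely many noncut points, and such a continuum is a finite tree [13, Chapter IX].

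Suppose that $k\ge3$ edges meet at $z$. For small $r$, let $z_i=z+ru_i$ be the first point of the $i$th edge at distance $r$ from $z$. Suppose that, along a sequence $r\to0$, two of the vectors $u_i$ make an angle at most $\vartheta<2\pi/3$; call them $u_1,u_2$.

The arcs $\Sigma[z,z_1]$ and $\Sigma[z,z_2]$ have total length at least $2r$. The Steiner tree of $z,z_1,z_2$ has length at most $2r\sin(\vartheta/2+\pi/6)$. So the relocation $\Psi$ which sends the interiors of these arcs to $z$, and fixes all other points, frees length $c_\vartheta r$. It fixes $\sigma$ for small $r$, even if $z=\sigma$. By (2.2) and Lemma 2.1,
$$
\int g_\Psi\,d\mu\le Cr\int_{\pi_\Sigma^{-1}(B_r(z)\setminus\{z\})}|x-z|^{p-1}d\mu=o(r).
$$
This contradicts Corollary 3.3(2).

Hence $u_i\cdot u_j\le-1/2+o(1)$ for $i\ne j$. Then $0\le|\sum_i u_i|^2\le k-k(k-1)/2+o(1)$, which forces $k=3$. ∎

## 5. Minimizers without atoms

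We now drop the standing assumptions and take $\phi(t)=t^p$ with $0<p<1$. For the linear cost, a circle can be stationary without being minimal [2]. Our closed curves will be global minimizers.

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$, with distance $|t-t'|$, and identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-2}$. Throughout this section,
$$
\gamma(t)=(e^{it},\psi(t)),\qquad\Sigma=\gamma(\mathbb T),\qquad\ell=\mathcal H^1(\Sigma).
$$
For a competitor $\Gamma\in\mathcal S_\ell$, put
$$
\rho(t):=\min\{1,\operatorname{dist}(\gamma(t),\Gamma)\},\qquad A_q(\Gamma):=\int_{\mathbb T}\rho^q\,dt.
$$
If $\Gamma\ne\Sigma$, then $A_q(\Gamma)>0$, because a continuum strictly containing $\Sigma$ is longer than $\Sigma$.

### 5.1. A stability estimate for closed curves

**Proposition 5.1 (Covering a competitor).** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\alpha\le1/2$ and $2\alpha(1+p)>1$, and let $\psi\in C^{1,\alpha}(\mathbb T)$ satisfy $|\psi'|\le\varepsilon_0$. Then there are $A_*,C>0$ such that, for $p\le q\le1/(1+\alpha)$, every $\Gamma\in\mathcal S_\ell$ with $0<A_q(\Gamma)\le A_*$ is covered by finitely many closed balls centred on $\Sigma$, whose radii $a_j\le1$ satisfy
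$$
\sum_ja_j^{1+q}\le CA_q(\Gamma).
$$

*Proof.* In this proof $C$ denotes absolute constants, and $o(1)$ denotes quantities tending to zero with $A_*$, uniformly in $\Gamma$ and $q$. We choose $\varepsilon_0$ first and $A_*$ afterwards.

Put $A=A_q(\Gamma)$ and $h=\max\rho$. Since $\rho$ is $2$-Lipschitz, $h^{1+q}\le4A$. The Hausdorff distance between $\Gamma$ and $\Sigma$ is $o(1)$. Indeed, any Hausdorff limit of competitors with $A\to0$ contains $\Sigma$ and, by Gołąb's theorem, has length at most $\ell$.

Let $\theta(y)\in\mathbb T$ be the argument of the $\mathbb C$-component of $y$, and put $v(y)=|y-\gamma(\theta(y))|$. Near $\Gamma$, the function $v$ is locally $3$-Lipschitz and $|\nabla\theta|\le1+o(1)$. Define
$$
V(t)=\max\Big\{A^{1/q},\ \max_{y\in\Gamma}\big(v(y)-7|\theta(y)-t|\big)\Big\},\qquad H^{1+q}=\int_{\mathbb T}V^q\,dt.
$$
Then $V$ is positive and $7$-Lipschitz, $v\le V\circ\theta$ on $\Gamma$, and $\max V\le CH=o(1)$.

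It suffices to prove
$$
H^{1+q}\le CA.\tag{5.1}
$$
To see this, cover $\mathbb T$ by consecutive intervals $[s_j,s_j+V(s_j)/14]$. On each of them $V$ is within a factor $2$ of $V(s_j)$. The balls with centres $\gamma(s_j)$ and radii $a_j=3V(s_j)$ therefore cover $\Gamma$, and $\sum a_j^{1+q}\le CH^{1+q}$.

*Step 1: the wasted length.* Choose a finite tree in $\Gamma$ whose image under $\theta$ is $3h$-dense in $\mathbb T$. On this tree $\theta$ has a continuous real lift $\vartheta$, whose range has length at least $2\pi-6h$. So $\Gamma$ contains an arc $P$ along which $\vartheta$ goes from some $t_0$ to $t_*=t_0+2\pi-6h$, staying strictly between these values except at the ends.

Define a partition $t_0<\dots<t_N=t_*$ as follows. Let $t_{i+1}$ be the least $t\in(t_i,t_*]$ with $V(t)^q\le t-t_i$, or $t_*$ if there is none. The lengths $l_i=t_{i+1}-t_i$ are $o(1)$, and
$$
\sum_il_i^2\le2H^{1+q},\qquad V(t_i)\le l_{i-1}^{1/q}\le l_{i-1}^{1+\alpha}\quad(0<i<N).
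$$
By Hölder's inequality and $2\alpha(1+p)>1$,
$$
\sum_il_i^{1+2\alpha}\le CH^{2\alpha(1+q)}=o(1)H.\tag{5.2}
$$

Let $y_i$ be the first point of $P$ with $\vartheta=t_i$. Let $P_i$ be the subarc from $y_i$ to $y_{i+1}$, with unit tangent $\dot P$, and put $\tau_i=\gamma'(t_i)/|\gamma'(t_i)|$. Define
$$
X:=\mathcal H^1(\Gamma\setminus P)+\sum_i\int_{P_i}(1-\tau_i\cdot\dot P)\,d\mathcal H^1=\mathcal H^1(\Gamma)-\sum_i\tau_i\cdot(y_{i+1}-y_i).
$$
Since $\gamma\in C^{1,\alpha}$,
$$
\sum_i\tau_i\cdot(\gamma(t_{i+1})-\gamma(t_i))\ge\ell-12h-C_\psi\sum_il_i^{1+2\alpha}.
$$

The vectors $z_i=y_i-\gamma(t_i)$ satisfy $|z_i|\le V(t_i)$. Summation by parts gives
$$
\sum_i\tau_i\cdot(z_{i+1}-z_i)=\sum_{0<i<N}(\tau_{i-1}-\tau_i)\cdot z_i+\tau_{N-1}\cdot z_N-\tau_0\cdot z_0.
$$
The sum on the right has modulus at most $C_\psi\sum l_i^{1+2\alpha}$. Each $z_i$ is orthogonal to the angular direction at $\gamma(t_i)$, so the last two terms have modulus at most $C(\varepsilon_0+o(1))H$. With (5.2), we obtain
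$$
X\le12h+C\varepsilon_0H.\tag{5.3}
$$

*Step 2: the length above a set of angles.* For Borel $O\subseteq\mathbb T$, we claim that
$$
\mathfrak m(O):=\mathcal H^1(\Gamma\cap\theta^{-1}(O))\le1.1\,(|O|+X).\tag{5.4}
$$
The total variation of $\vartheta$ along $P$ is at most $2\pi(1+\varepsilon_0)+o(1)$, and its net increase is $2\pi-o(1)$. Hence $\vartheta\in[t_i-4\varepsilon_0,t_{i+1}]$ on $P_i$. For small $\varepsilon_0$, it follows that $|\nabla\theta-\tau_i|\le1/11$ on $P_i$, and so
$$
1\le1.1\big(\dot\vartheta+(1-\tau_i\cdot\dot P)\big).
$$
Integrate this over $P\cap\theta^{-1}(O)$. By the chain rule, the integral of $\dot\vartheta$ is $\int_{t_0}^{t_*}\mathbf 1_O\,dt\le|O|$. Adding the length outside $P$ gives (5.4).

*Step 3: good angles.* Let $O_0$ be the set of centres of open intervals $J\subseteq\mathbb T$ with $\mathfrak m(J)>1.2|J|$. By (5.4), a disjoint family of such intervals has total length at most $11X$. The Vitali covering lemma gives $|O_0|\le55X$.

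Let $t\notin O_0$ and $J=(t-2r,t+2r)\subseteq(t_0,t_*)$. Then $\mathfrak m(J)\le4.8r$. Some open subarc $Q$ of $P$ lies in $\theta^{-1}(J)$ and crosses it, so $\mathcal H^1(Q)\ge3.96r$.

Given $y\in\Gamma$ with $|\theta(y)-t|\le r$, follow an arc in $\Gamma$ from $y$ to $Q$. If it left $\theta^{-1}(J)$ before meeting $Q$, it would contribute a further $0.99r$ to $\mathfrak m(J)$, which is impossible. So all such points $y$ lie in one connected subset of $\Gamma\cap\theta^{-1}(J)$. Any two of them are thus within $5r$ of each other.

A point of $\Gamma$ closest to $\gamma(t)$ has angle within $2\rho(t)$ of $t$. Compare $y$ with this point, and let $r$ decrease to $\max(2\rho(t),|\theta(y)-t|)$. We find that
$$
v(y)\le11\rho(t)+7|\theta(y)-t|\tag{5.5}
$$
whenever $y\in\Gamma$, $t\in(t_0,t_*)\setminus O_0$, and $\operatorname{dist}(t,\{t_0,t_*\})>\max(4h,2|\theta(y)-t|)$.

*Step 4: conclusion.* Take $t=\theta(y)$ in (5.5). Then $v(y)\le11h$ unless $\theta(y)$ lies in a set of measure at most $55X+14h$. By (5.4), $\mathcal H^1(\Gamma\cap\{v>11h\})\le C(h+X)$. Since $v$ is locally $3$-Lipschitz and $v(\Gamma)$ is an interval meeting $[0,11h]$, we get
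$$
\max_\Gamma v\le C(h+X).
$$

Only points with $7|\theta(y)-t|\le\max_\Gamma v$ affect $V(t)$. So (5.5) gives $V\le\max(A^{1/q},11\rho)$ outside a set of measure $C(h+X)$. On that set, $V\le\max(A^{1/q},C(h+X))$. By (5.3),
$$
H^{1+q}\le CA+C(h+X)^{1+q}\le CA+C\varepsilon_0H^{1+q}.
$$
For small absolute $\varepsilon_0$, this proves (5.1). ∎

### 5.2. A rough curve in convex position

We need a continuous unit vector field $u$ satisfying
$$
u(t)\cdot(\gamma(t)-\gamma(t'))\ge c|t-t'|^\beta\quad\text{for all }t,t'\in\mathbb T.\tag{5.6}
$$
For the circle, the outer normal gives $\beta=2$. In high dimensions a rough curve can achieve $\beta<2$. We separate frequencies into residue classes, as in Assouad's embedding theorem [1], and add one coordinate to cancel the remaining large interactions.

**Lemma 5.2 (A Weierstrass curve).** Let $\alpha>0$ and $1+\alpha<\beta<2$. For all sufficiently large $d$, there are $\psi\in C^{1,\alpha}(\mathbb T;\mathbb R^{d-2})$ with $|\psi'|\le\varepsilon_0$ and a continuous unit field $u$ satisfying (5.6).

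*Proof.* Put $\lambda=\beta-1-\alpha\in(0,1)$, and for $k\ge0$ put $a_k=2^{-k(1+\alpha)}$ and $b_k=2^{-k\lambda}$. Fix a large integer $M$. Let $e_k(t)\in\mathbb C^M=\mathbb R^{2M}$ have entry $e^{i2^kt}$ in position $k\bmod M$, and zeros elsewhere. Using the real inner product, define
$$
\psi=\Big(\sum_ka_ke_k,\ -\sum_k\sum_{j<k}b_ja_k\,e_j\cdot e_k\Big),\qquad w=\Big(\sum_jb_je_j,\ 1\Big).
$$
For $n\le2$, the $n$th derivative of the $k$th term of $\psi$ is $O(2^{k(n-1-\alpha)})$. Hence $\psi\in C^{1,\alpha}$.

Fix $t$. Then $w(t)\cdot\psi(t+\xi)=\sum_{j\equiv k\ (\mathrm{mod}\ M)}b_ja_kf_{jk}(\xi)$, where
$$
f_{jk}(\xi)=\begin{cases}e_j(t)\cdot e_k(t+\xi),&j\ge k,\\ (e_j(t)-e_j(t+\xi))\cdot e_k(t+\xi),&j<k.\end{cases}
$$
For $0<|\xi|\le\pi$, write $\mathcal Rf=f(0)+\xi f'(0)-f(\xi)$ and $m_k=\min(2^k|\xi|,4^k\xi^2)$. Then
$$
\mathcal Rf_{kk}=1-\cos2^k\xi,\qquad|\mathcal Rf_{jk}|\le2m_k\quad(j>k),\qquad|\mathcal Rf_{jk}|\le2^{1+j-k}m_k\quad(j<k).
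$$
For the last bound, use $|f_{jk}(\xi)|\le2^j|\xi|$ and $|f_{jk}'(0)|\le2^j$, together with $|f_{jk}''|\le4\cdot2^{j+k}$ on $[-2^{-k},2^{-k}]$.

The diagonal terms are nonnegative, and the one with $\pi/2<2^k|\xi|\le\pi$ contributes at least $(|\xi|/\pi)^\beta$. The off-diagonal terms have total modulus at most
$$
2\sum_{n\ge1}\big(2^{-nM\lambda}+2^{-nM(1-\lambda)}\big)\sum_k2^{-k\beta}m_k.
$$
Since $1<\beta<2$, the sum over $k$ is at most $C_\beta|\xi|^\beta$. For large $M$ we conclude that
$$
w(t)\cdot\big(\psi(t)+\xi\psi'(t)-\psi(t+\xi)\big)\ge c|\xi|^\beta.
$$

Multiply $\psi$ by a small positive constant so that $|\psi'|\le\varepsilon_0$. Put $\chi=w\cdot\psi'$ and $\tilde u(t)=((L-i\chi(t))e^{it},w(t))$. Then
$$
\tilde u(t)\cdot(\gamma(t)-\gamma(t+\xi))\ge c|\xi|^\beta+L(1-\cos\xi)-\|\chi\|_\infty|\xi-\sin\xi|.
$$
For large $L$, the right side is at least $c|\xi|^\beta$. Take $u=\tilde u/|\tilde u|$. This proves the lemma for $d=2M+3$, and adding zero coordinates gives all larger $d$. ∎

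### 5.3. Construction of the measures

*Proof of Theorem 1.4.* In cases (1) and (2), take $\psi=0$, $u(t)=(e^{it},0)$, $\alpha=1/2$ and $\beta=2$.

In case (3), the inequality $p<\kappa_*$ is equivalent to $p<2(1-p^2)$. So we can choose $\alpha\le1/2$ with
$$
\frac1{2(1+p)}<\alpha<\frac1p-1.
$$
Take the curve of Lemma 5.2 with $\beta=1/p$.

Let $b>0$ be small. Let $\mu$ be the law of
$$
x(t,z)=\gamma(t)+zu(t),
$$
where $t$ is uniform on $\mathbb T$, and $z$ is independent of $t$ with the following law.

- In case (1), $z$ has density $bz^{b-1}$ on $(0,1)$. We require $b\le\frac12(\frac12-p)$ and set $q=p+b$.
- In cases (2) and (3), $z=1$ with probability $b\le1/2$, and $z=0$ otherwise. We set $q=p$.

Proposition 5.1 applies with these values of $q$. All constants below are independent of $b$.

By (5.6),
$$
|x(t,z)-\gamma(t')|^2\ge z^2+cz|t-t'|^\beta+c|t-t'|^2.\tag{5.7}
$$
So $\gamma(t)$ is the unique point of $\Sigma$ closest to $x(t,z)$, and the distance is $z$. Thus $\Sigma$ has no atom, and $0<\mathscr J(\Sigma)\le b/p$.

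For $x=x(t,z)$ and $x'=x(t',z')$, (5.6) also gives $(x-x')\cdot(\gamma(t)-\gamma(t'))\ge|\gamma(t)-\gamma(t')|^2$. Hence $|t-t'|\le C|x-x'|$. Moreover $|z-z'|\le|x-x'|$, because the distance to $\Sigma$ is $1$-Lipschitz. The stated bounds on $\mu(B_r)$ follow. In case (1) with $d=2$, polar coordinates show that $\mu$ is absolutely continuous.

It remains to prove minimality. Let $\Gamma\in\mathcal S_\ell$ with $\Gamma\ne\Sigma$, and put $A=A_q(\Gamma)>0$. Write $\mathscr J(\Gamma)-\mathscr J(\Sigma)=\mathcal L-\mathcal G$, where the loss $\mathcal L$ and the gain $\mathcal G$ are the integrals of the positive and negative parts of $\operatorname{dist}(x,\Gamma)^p-z^p$. We claim that
$$
\mathcal L\ge cA,\qquad\mathcal G\le CbA.\tag{5.8}
$$

*The loss.* In cases (2) and (3), the points with $z=0$ give $\mathcal L\ge A/(4\pi)$. In case (1), a point with $z<\rho(t)/4$ loses at least $(3^p-1)(\rho(t)/4)^p$. Given $t$, this event has probability $(\rho(t)/4)^b$. Integrating in $t$ gives $\mathcal L\ge cA$.

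*The gain.* If $A>A_*$, then $\mathcal G\le\mathscr J(\Sigma)\le bA/(pA_*)$. Otherwise cover $\Gamma$ by the balls of Proposition 5.1. It suffices to show that a ball $B=\overline B_a(\gamma(t'))$ with $a\le1$ satisfies
$$
\int\big(z^p-\operatorname{dist}(x,B)^p\big)_+\,d\mu\le Cba^{1+q}.\tag{5.9}
$$
Since $\operatorname{dist}(x,B)\ge z-a$, the integrand is at most $\min(z^p,az^{p-1})$. By (5.7), it vanishes unless
$$
z|t-t'|^\beta+|t-t'|^2\le Ca(z+a).
$$
In cases (2) and (3), only $z=1$ contributes. The integral is then at most $Cba^{1+1/\beta}\le Cba^{1+p}$. In case (1), it is at most
$$
Cb\Big(a\int_0^az^{q-1}dz+a^{3/2}\int_a^\infty z^{q-3/2}dz\Big)\le Cba^{1+q},
$$
because $q$ stays bounded away from $0$ and $1/2$. This proves (5.9), and hence (5.8).

For small $b$, (5.8) gives $\mathscr J(\Gamma)>\mathscr J(\Sigma)$ for every $\Gamma\ne\Sigma$ in $\mathcal S_\ell$. So the closed curve $\Sigma$ is the unique minimizer, and $j(\ell)>0$. ∎
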